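# A Short Stability Proof for Coverage Control of Constant-Speed Unicycles, with the Isolation Condition It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a corrected form of the stability theorem of Liu, Zhang, Le, Qin, Liu, and Hirche for coverage with constant-speed unicycle robots (CSURs). The region is a convex polygon with a continuous positive density. The original theorem asserts that every centroidal Voronoi configuration is asymptotically stable, which is false without an isolation condition. From one dissipation estimate, we prove that such a configuration is asymptotically stable exactly when it is an isolated critical point of the controller's cost. This covers every nondegenerate centroidal configuration and, for analytic densities, every isolated one. We also prove that the robots' virtual centers stay away from the boundary for as long as they remain distinct. Three counterexamples in a square show why the original statements need correction. Finally, with a modified cost, the same estimate gives convergence to the set of centroidal configurations from any distinct interior virtual centers.

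## I. Introduction

Coverage control distributes a team of robots over a region so that each sits at the centroid of its Voronoi cell. A constant-speed unicycle robot (CSUR), such as a fixed-wing aircraft, cannot stop, so the center of its nominal orbit is steered to the centroid instead. This virtual center can move only along the line of the current heading. A direct adaptation of gradient descent may therefore push it out of the region.

Liu et al. [1] address this difficulty with a saturated gradient law for a barrier-type cost $V$. Their main result, [1, Theorem 2], states that each centroidal configuration, there called a *local optimal configuration* (LOC), is asymptotically stable. They conclude that a LOC is reached from every initial condition. Their argument passes through bounds on centroid derivatives, a tangent-cone proof that shrunken copies of the region are invariant, a description of the critical points of $V$, and LaSalle's principle.

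These claims cannot be proved as written. We show that a LOC can fail to be asymptotically stable, that $V$ can have critical points that are not LOCs, and that the shrunken regions need not be invariant.

We therefore prove the stability theorem at exactly those LOCs where it is true, namely the isolated critical points of $V$. The controller is unchanged, and the number of robots and the gains are arbitrary. The whole proof of this criterion is Lemma 1 and the first part of Theorem 2. It uses no tangent cones, no global bounds on centroid derivatives, no second derivatives of $V$, and no uniqueness of solutions. Confinement is proved separately by an elementary estimate on centroids. The two arguments together also recover global convergence to the set of LOCs once $V$ is replaced by a different cost.

Sec. II credits earlier work, and Sec. III fixes the setting. Sec. IV contains the proofs for the controller of [1], and Sec. V the counterexamples. Sec. VI presents the modified cost. Secs. VII and VIII discuss the scope of the results and conclude.

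*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $r(\theta)=[\cos\theta\ \ \sin\theta]^\top$. The gradient with respect to $z_k$ is $\nabla_k$. A critical point of a function is a zero of its gradient.

## II. Related Work

Centroidal Voronoi tessellations are surveyed in [2], and gradient-based coverage control is developed in [3]. In [4], coverage is extended to the virtual centers of CSURs, and a switching law is proposed for arbitrary initial conditions. The controller of [1] replaces the switching with a barrier. We know of no stability proof for that controller other than the one in [1].

The mechanism behind our Lemma 1 is known: a heading that keeps turning cannot remain orthogonal to a fixed nonzero vector. It underlies the LaSalle argument in [1] and is explicit in [5]. We apply it in integral form, in the spirit of [6].

On the geometric side, smoothness of the coverage cost is studied in [7]. Nondegeneracy of the limit points of Lloyd's algorithm is proved in [8], which is the closest precedent we know for Lemma 2. Subanalytic geometry is applied to Lloyd's algorithm in [9], and we use the same tool for analytic densities. The modified cost in Sec. VI uses a finite-range repulsive potential, a device familiar from [10].

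## III. Preliminaries and Problem Formulation

This section recalls the setting of [1] and the claims to be examined.

### A. The Coverage Problem

Let $\Omega=\{q\in\mathbb R^2: h_j(q)\ge0,\ j=1,\dots,J\}$ be a compact convex polygon with nonempty interior and $J$ edges, where $h_j(q)=b_j-a_j^\top q$ and $\|a_j\|=1$. Write $\Omega_\epsilon=\{q: h_j(q)\ge\epsilon\text{ for all }j\}$. Throughout, the density $\Phi:\Omega\to(0,\infty)$ is continuous.

For $Z=(z_1,\dots,z_N)$, call the $K=NJ+N(N-1)/2$ quantities
$$h_j(z_k)\qquad\text{and}\qquad \|z_i-z_k\|\quad(i<k)$$
the *gaps* of $Z$, and let $d(Z)$ be the smallest. The controller of [1] is defined on the open set $X=\{Z:d(Z)>0\}$ of distinct interior points. Each set $\{d\ge\epsilon\}$ with $\epsilon>0$ is a compact subset of $X$.

For $Z\in X$, the Voronoi cell $\Omega_k$ consists of the points of $\Omega$ for which $z_k$ is a nearest agent. Its mass, its centroid, and the coverage cost are
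$$m_k=\int_{\Omega_k}\Phi\,dq,\qquad C_k=\frac1{m_k}\int_{\Omega_k}q\,\Phi\,dq,\qquad H=\frac12\sum_k\int_{\Omega_k}\|q-z_k\|^2\Phi\,dq.$$
It is classical [2], [3] that
$$\nabla_kH=m_k(z_k-C_k).\tag{1}$$
A LOC is a configuration with $z_k=C_k$ for all $k$, that is, a critical point of $H$. As in [1], saddle points are included. The set of LOCs is $\mathcal L$.

The controller presupposes the standard fact that $m_k$ and $C_k$ are $C^1$ on $X$ (compare [7]). Continuity of $\Phi$ suffices for this. Indeed, $\Omega_k$ is cut out by edge lines of $\Omega$ and by bisectors, and these lines are pairwise distinct. The derivative of a cell integral with respect to a coefficient of one bisector is an integral along the corresponding edge. Since distinct lines meet in at most one point, dominated convergence makes this derivative continuous in all the coefficients.

### B. The CSUR Model and the Controller

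Robot $k$ obeys $\dot\zeta_k=v_kr(\theta_k)$ and $\dot\theta_k=u_k$, with constant speed $v_k>0$. For a nominal turning rate $\omega_k\ne0$, its virtual center $z_k=\zeta_k+(v_k/\omega_k)r'(\theta_k)$ satisfies $\dot z_k=v_k(1-u_k/\omega_k)r(\theta_k)$.

Given a $C^1$ cost $U:X\to[0,\infty)$ and gains $\gamma_k,\delta_k>0$, set
$$u_k=\omega_k(1+\gamma_k\rho_k),\qquad \rho_k=\frac{\sigma_k}{|\sigma_k|+\delta_k},\qquad \sigma_k=r(\theta_k)^\top\nabla_kU(Z).\tag{2}$$
The input bound $|u_k|<(1+\gamma_k)|\omega_k|$ is automatic. The closed loop is
$$\dot z_k=-\gamma_kv_k\rho_k\,r(\theta_k),\qquad \dot\theta_k=\omega_k+\gamma_k\omega_k\rho_k.\tag{3}$$
The first coefficient is printed as $\gamma_k\omega_k$ in [1]. Only its positivity matters below.

The controller of [1] is (2) with $U=V$, where
$$V(Z)=\frac12\sum_kB(z_k)\,\|z_k-C_k\|_{Q_k}^2,\qquad B(q)=\sum_j\frac1{h_j(q)},\tag{4}$$
and the $Q_k$ are symmetric positive definite. The zeros of $V$ are the LOCs. Being minima, they are critical points of $V$.

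The right-hand side of (3) is continuous and bounded, so solutions exist. "Solution" always means a maximal forward solution, and our results hold for every one. A solution can end in finite time only if $Z(t)$ converges to a point outside $X$.

### C. The Claims to Be Examined

The headings never settle, so stability refers to the virtual centers.

**Definition 1.** A LOC $Z^*$ is *asymptotically stable* if every neighborhood $\mathcal O$ of $Z^*$ contains a neighborhood $\mathcal O'$ of $Z^*$ with the following property. Each solution with $Z(0)\in\mathcal O'$ and arbitrary headings exists for all $t\ge0$, satisfies $Z(t)\in\mathcal O$, and has $Z(t)\to Z^*$.

Three claims are made in [1] for $U=V$.

- **(A)** For all small $\epsilon$, the set $\Omega_\epsilon$ is positively invariant [1, Theorem 1].
- **(B)** Every LOC is asymptotically stable [1, Theorem 2].
- **(C)** Every critical point of $V$ is a LOC [1, Proposition 4], and every solution converges to a LOC.

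## IV. Analysis of the Coverage Controller

We first prove one lemma about the dynamics, valid for any cost. Confinement and stability then follow independently of each other.

### A. Limit Points of the Closed Loop

**Lemma 1.** *Let $U:X\to[0,\infty)$ be $C^1$. Then $U$ is nonincreasing along every solution of (3). If $Z(t)$ stays in a compact subset of $X$, the solution exists for all $t\ge0$, and every limit point of $Z(t)$ as $t\to\infty$ is a critical point of $U$.*

*Proof.* Since $\sigma_k=\rho_k(|\sigma_k|+\delta_k)$,
$$\dot U=-\sum_k\gamma_kv_k\rho_k\sigma_k\le-\sum_k\gamma_kv_k\delta_k\,\rho_k^2 .$$
A solution with $Z(t)$ in a compact subset of $X$ is global, and $U\ge0$ then gives $\int_0^\infty\rho_k^2\,dt<\infty$.

Let $t_n\to\infty$ and $Z(t_n)\to\bar Z$. After passing to a subsequence, $\theta_k(t_n)\to\bar\theta_k$ modulo $2\pi$. By the Cauchy–Schwarz inequality,
$$\int_0^1|\rho_k(t_n+\tau)|\,d\tau\to0\qquad\text{for all }k.\tag{5}$$
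Integrating (3) therefore gives, uniformly for $\tau\in[0,1]$,
$$Z(t_n+\tau)\to\bar Z,\qquad \theta_k(t_n+\tau)\to\bar\theta_k+\omega_k\tau\pmod{2\pi}.$$
Hence $\sigma_k(t_n+\tau)$ converges uniformly to $r(\bar\theta_k+\omega_k\tau)^\top\nabla_kU(\bar Z)$. By (5), this continuous function of $\tau$ vanishes identically. A vector orthogonal to a whole arc of directions is zero, so $\nabla_kU(\bar Z)=0$. ∎

In words, the corrective steering has finite energy. Late in the motion each robot nearly follows its nominal orbit, and so it tests the gradient in a whole range of directions.

### B. Confinement to the Region

It is not immediate that $V$ is a barrier. An agent near the boundary can have a thin cell and sit close to its centroid, so its own term in (4) can be small. The next lemma shows that a nearby agent must then have a large term. Put
$$E(Z)=\sum_km_k\|z_k-C_k\|^2 .$$

**Lemma 2.** *The following hold on $X$.*

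1. *For every $c$ there is $\epsilon>0$ such that $V(Z)\le c$ implies $Z\in\Omega_\epsilon^N$.*
2. *There is $\kappa>0$ such that $d(Z)<\kappa$ implies $E(Z)\ge\kappa$.*

*Proof.* If either statement fails, there is a sequence $Z^n\in X$ converging to some $\bar Z\in\Omega^N$, with a component $p$ of $\bar Z$ as follows. In case 1), $V(Z^n)\le c$ and $p\in\partial\Omega$. In case 2), $E(Z^n)\to0$, and $p$ lies on $\partial\Omega$ or is shared by two agents.

Let $S=\{i:\bar z_i=p\}$. For large $n$, the cells of the agents in $S$ cover a fixed neighborhood of $p$ in $\Omega$. Along a subsequence, some fixed $i\in S$ therefore has $m_i(Z^n)\ge\mu$ for a constant $\mu>0$.

Choose affine functions $\ell_n$ with unit gradient such that $\ell_n\ge0$ on the cell of agent $i$ and $\ell_n(z_i^n)\to0$. If $p\in\partial\Omega$, take an $h_j$ vanishing at $p$. Otherwise, take the signed distance to the bisector between agent $i$ and another agent of $S$.

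Let $L=\operatorname{diam}(\Omega)\max\Phi$. The strip $0\le\ell_n\le\mu/(2L)$ has mass at most $\mu/2$, so at least half the mass of the cell lies beyond it. Thus $\ell_n(C_i(Z^n))\ge\mu/(4L)$, and
$$\liminf_n\|z_i^n-C_i(Z^n)\|\ge\frac{\mu}{4L}.$$
In case 2), this contradicts $E(Z^n)\to0$. In case 1), $B(z_i^n)\to\infty$, so it contradicts $V(Z^n)\le c$. ∎

**Theorem 1.** *Let $U=V$.*

1. *Every solution stays in $\Omega_\epsilon^N$ throughout its interval of existence, with $\epsilon>0$ depending on the initial state only through $V(Z(0))$. It can end in finite time only if two virtual centers meet.*
2. *There is $c_0>0$ such that every solution with $V(Z(0))<c_0$ stays in a compact subset of $X$ for all $t\ge0$.*

*Proof.* By Lemma 1, $V$ is nonincreasing, so 1) follows from Lemma 2-1). Since $B$ has a positive lower bound and the masses are bounded, $V\ge aE$ for some $a>0$. Take $c_0=a\kappa$. Then $E<\kappa$ along the solution, and Lemma 2-2) gives $d\ge\kappa$. ∎

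Theorem 1 supplies the confinement that claim (A) was meant to provide. A center may move toward the boundary, but it keeps a margin determined by the initial cost.

### C. Convergence to a LOC

The following is the corrected main theorem. Its proof does not use Sec. IV-B.

**Theorem 2.** *Let $U=V$, and let $Z^*$ be a LOC.*

1. *$Z^*$ is asymptotically stable if and only if it is an isolated critical point of $V$.*
2. *If the Hessian $\nabla^2H(Z^*)$ is nonsingular, then $Z^*$ is asymptotically stable.*
3. *If $\Phi$ is real-analytic on a neighborhood of $\Omega$, then $Z^*$ is asymptotically stable if and only if it is isolated in $\mathcal L$.*

*Proof.* For 1), every critical point of $V$ gives a solution with constant $Z$, so isolation is necessary. Conversely, let $\mathcal D\subset X$ be an arbitrarily small closed ball about $Z^*$ containing no other critical point. Zeros of $V$ are critical, so $c=\min_{\partial\mathcal D}V>0$. A solution starting in the neighborhood $\{Z\in\mathcal D:V(Z)<c\}$ cannot reach $\partial\mathcal D$, because $V$ is nonincreasing. By Lemma 1, it is global and its only limit point is $Z^*$.

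For 2), let $F=(z_k-C_k)_k$ and $A=\operatorname{diag}(B(z_k)Q_k)$, so that $V=\frac12F^\top AF$. Let $G$ be the Jacobian of $F$ at $Z^*$. By (1), $\nabla^2H(Z^*)=\operatorname{diag}(m_kI)\,G$, so $G$ is invertible. Since $F$ is $C^1$ and $F(Z^*)=0$,
$$\nabla V(Z)=G^\top A(Z^*)G\,(Z-Z^*)+o(\|Z-Z^*\|).$$
The matrix here is positive definite, so $Z^*$ is an isolated critical point, and 1) applies.

For 3), it suffices to show that $V$ has finitely many critical values. The critical points near $Z^*$ then all have $V=0$, so they are exactly the nearby LOCs, and 1) applies.

We use three standard properties of globally subanalytic sets and functions [11]:

- They include the semialgebraic ones, and the restrictions of analytic functions to compact polytopes within their domains.
- They are closed under Boolean operations and projections, hence under algebraic operations, composition, and differentiation.
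- Each such set is a finite union of connected $C^1$ submanifolds.

Let $f$ be $\Phi$ or a component of $q\,\Phi$. Its integral over a triangle with vertices $p_0,p_1,p_2\in\Omega$ is
$$|\det(p_1-p_0,\,p_2-p_0)|\int_{s,t\ge0,\ s+t\le1}f\big(p_0+s(p_1-p_0)+t(p_2-p_0)\big)\,ds\,dt,$$
and the last integral is analytic near $\Omega^3$. On each of finitely many semialgebraic pieces of $X$, the cell $\Omega_k$ has a triangulation whose vertices are rational functions of $Z$. Hence $m_k$, $C_k$, and $V$ are globally subanalytic. The critical set of $V$ is therefore a finite union of connected $C^1$ submanifolds, and $V$ is constant on each. ∎

Part 2) includes nondegenerate saddle points of $H$, which this controller stabilizes along with the nondegenerate minima. Part 3) covers uniform densities and Gaussian mixtures. For these, claim (B) needs only the unavoidable condition that the LOC be isolated.

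**Remark 1.** For analytic $\Phi$, every solution with sufficiently small $V(Z(0))$ converges to the set $\mathcal L$, whether or not the LOCs are isolated. Indeed, take $V(Z(0))$ below $c_0$ and below every positive critical value of $V$, and apply Theorem 1-2) and Lemma 1.

## V. Counterexample Studies

This section disproves claims (A), (B), and (C) in turn. In each study, $\Omega=[-1,1]^2$ and $Q_k=I$, the other gains are arbitrary, and
$$B(x,y)=\frac2{1-x^2}+\frac2{1-y^2}.$$

### A. A Shrunken Region Is Not Invariant

Let $N=1$ and $\Phi\equiv1$, so that $V=\frac12\|z\|^2B(z)$. For any $\epsilon\in(0,\frac12)$, start at $z=(1-\epsilon,\frac12)\in\partial\Omega_\epsilon$, where $\partial_yV>0$. Take the heading $r(\theta)=(\sin\eta,-\cos\eta)$ with $\eta>0$ small enough that $\sigma<0$. By (3), $\dot z$ is a positive multiple of $r(\theta)$. Its first component is positive, so the center leaves $\Omega_\epsilon$ immediately.

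### B. A Circle of LOCs

Let $N=2$ and $\Phi(-q)=\Phi(q)$. Let $R(\alpha)\in[1,\sqrt2]$ be the distance from the origin to $\partial\Omega$ in the direction $r(\alpha)$. For $Z=(z,-z)$ with $z=s\,r(\alpha)$ and $0<s<R(\alpha)$, the first cell is $\{q\in\Omega:q^\top r(\alpha)\ge0\}$. Its centroid $C(\alpha)$ does not depend on $s$, and the second centroid is $-C(\alpha)$.

Define the density in polar coordinates by
$$\Phi(s\,r(\beta))=1+\frac{4s}{R(\beta)^4}\Big(1-\frac{R(\beta)^3}{3}\Big).$$
It is continuous and even, and $\Phi\ge1$ because $R^3\le2\sqrt2<3$. By construction, $\int_0^{R(\beta)}s^2\,\Phi(s\,r(\beta))\,ds=1$ for every $\beta$. The first cell therefore has first moment
$$\int_{\alpha-\pi/2}^{\alpha+\pi/2}r(\beta)\,d\beta=2r(\alpha).$$
It carries half the total mass, so $C(\alpha)=4r(\alpha)/\int_\Omega\Phi$. Thus $(C(\alpha),-C(\alpha))$ is a LOC for every $\alpha$. None of these LOCs is isolated, so none is asymptotically stable.

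### C. An Equilibrium That Is Not a LOC

Keep $N=2$ and the notation above, but let $\Phi\equiv1$. On the configurations $(z,-z)$, the cost is
$$f(s,\alpha)=\|s\,r(\alpha)-C(\alpha)\|^2\,B(s\,r(\alpha)).$$
Abbreviate $r=r(\alpha)$ and $C=C(\alpha)$. Direct differentiation gives
$$\partial_s^2f=\sum_{j=1}^4\frac{2\,\|r-(a_j^\top r)C\|^2}{h_j(sr)^3}.$$
This is positive, because the four vectors in the numerators sum to $4r\ne0$. Also, $\partial_sf(0,\alpha)=-8r^\top C<0$, and $f\to\infty$ as $s\to R(\alpha)$. Hence $\partial_sf$ has a unique zero $s(\alpha)\in(0,R(\alpha))$, which is $C^1$ in $\alpha$ by the implicit function theorem.

At a maximum of the periodic function $\alpha\mapsto f(s(\alpha),\alpha)$, both partial derivatives of $f$ vanish. The maximum is positive. Indeed, when $r$ points along $(-1,2)$, the cell $\{y\ge x/2\}$ has centroid $(-\frac16,\frac{11}{24})$, which is not a multiple of $r$.

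Finally, the symmetry $V(z_1,z_2)=V(-z_2,-z_1)$ gives $\nabla_2V=-\nabla_1V$ at $(z,-z)$. The gradient of $z\mapsto V(z,-z)$ is therefore $2\nabla_1V$, and the point just found satisfies $\nabla V=0$ with $V>0$. The two robots can orbit these fixed centers forever without approaching a LOC.

## VI. Design of a Globally Convergent Cost

Claim (C) fails because of the cost $V$, and the form of the law (2) can be kept. Let
$$\psi(s)=\begin{cases}s-1-\ln s,&0<s\le1,\\ 0,&s\ge1.\end{cases}$$
This function is nonnegative and $C^1$, tends to infinity as $s\to0$, and satisfies $0\le-s\psi'(s)\le1$. Define
$$U(Z)=H(Z)+\lambda\sum_g\psi\big(g(Z)/\epsilon\big),\tag{6}$$
where $g$ runs over the $K$ gaps.

**Theorem 3.** *Let $\kappa$ be as in Lemma 2, and choose $0<\epsilon\le\kappa$ and $0<\lambda<\kappa/K$. Use the law (2) with the cost (6). For every $Z(0)\in X$ and all initial headings, each solution exists for all $t\ge0$, and $Z(t)$ stays in a compact subset of $X$ and converges to the set $\mathcal L$. If $\mathcal L$ is finite, $Z(t)$ converges to a single LOC.*

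*Proof.* An upper bound on $U$ gives a positive lower bound on every gap. By Lemma 1, it remains to show that every critical point of $U$ is a LOC.

Where $d(Z)\ge\epsilon$, we have $\nabla U=\nabla H$, and the claim follows from (1).

Where $d(Z)<\epsilon$, differentiate in the direction $\xi=(C_k-z_k)_k$. With $e=(z_i-z_k)/\|z_i-z_k\|$,
$$\partial_\xi h_j(z_k)=h_j(C_k)-h_j(z_k),\qquad \partial_\xi\|z_i-z_k\|=e^\top(C_i-C_k)-\|z_i-z_k\|.$$
Centroids lie in $\Omega$, and $C_i$ and $C_k$ lie on their own sides of the bisector. Hence $\partial_\xi g\ge-g$ for every gap, which gives $\partial_\xi\psi(g/\epsilon)\le1$. By (1), $\partial_\xi H=-E$. Lemma 2-2) now yields
$$\partial_\xi U\le-\kappa+\lambda K<0,$$
so there is no critical point with $d(Z)<\epsilon$.

The last assertion holds because the limit set of a bounded continuous curve is connected. ∎

This controller is continuous and has the same input bound as that of [1]. It is also distributed: agent $k$ needs only its own state, its own cell, and the centers and edges of $\Omega$ within distance $\epsilon$. No centroid derivative is computed.

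## VII. Discussion

Theorems 2 and 3 use different costs for a structural reason. For $N\ge2$, no feedback whose solutions are unique and depend continuously on the initial state can make every LOC asymptotically stable and also drive every solution to a LOC. Otherwise the basins of the LOCs would partition the connected set $X\times\mathbb R^N$ into nonempty open sets. There would be at least two such sets, since relabeling the agents of a LOC gives another LOC. This is the familiar connectedness obstruction to global stabilization.

Some questions remain open here. For the cost $V$ and large initial values, we do not decide whether two virtual centers can meet. We also do not determine the size of the set of initial states that fail to converge, so Sec. V-C is consistent with the successful simulations and experiments in [1]. The constant $\kappa$ depends only on $\Omega$, $\Phi$, and $N$, but our proof gives no numerical value for it. As in [1], all constraints concern the virtual centers and not the physical robots.

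## VIII. Conclusion

For a convex polygon with a continuous positive density, one dissipation estimate shows that the controller of [1] asymptotically stabilizes exactly those LOCs that are isolated critical points of its cost. One estimate on centroids keeps the virtual centers inside the region for as long as they remain distinct. The unrestricted invariance, stability, and convergence claims of [1] are false. With a sufficiently weak, short-range barrier added to the classical coverage cost, the same two estimates give convergence to the set of LOCs from every configuration of distinct interior centers.

## References

[1] Q. Liu, Z. Zhang, N. K. Le, J. Qin, F. Liu, and S. Hirche, "Distributed coverage control of constrained constant-speed unicycle multi-agent systems," arXiv:2304.05723.

[2] Q. Du, V. Faber, and M. Gunzburger, "Centroidal Voronoi tessellations: Applications and algorithms," *SIAM Review*, vol. 41, no. 4, 1999.

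[3] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robotics and Automation*, vol. 20, no. 2, 2004.

[4] Q. Liu, M. Ye, Z. Sun, J. Qin, and C. Yu, "Coverage control of unicycle agents under constant speed constraints," *IFAC-PapersOnLine*, vol. 50, no. 1, 2017.

[5] Y. Zhou, L. Kong, S. Sosnowski, Q. Liu, and S. Hirche, "Distributed event- and self-triggered coverage control with speed constrained unicycle robots," arXiv:2107.14580.

[6] C. I. Byrnes and C. F. Martin, "An integral-invariance principle for nonlinear systems," *IEEE Trans. Automatic Control*, vol. 40, no. 6, 1995.

[7] Y. Liu, W. Wang, B. Lévy, F. Sun, D.-M. Yan, L. Lu, and C. Yang, "On centroidal Voronoi tessellation—Energy smoothness and fast computation," *ACM Trans. Graphics*, vol. 28, no. 4, 2009.

[8] M. Emelianenko, L. Ju, and A. Rand, "Nondegeneracy and weak global convergence of the Lloyd algorithm in $\mathbb R^d$," *SIAM J. Numerical Analysis*, vol. 46, no. 3, 2008.

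[9] L. Portales, E. Cazelles, and E. Pauwels, "On the sequential convergence of Lloyd's algorithms," arXiv:2405.20744.

[10] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *Int. J. Robotics Research*, vol. 5, no. 1, 1986.

[11] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, no. 2, 1996.
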